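\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\id}{\mathrm{id}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{\bf When Do Near-Identity Layers Compose to the Identity?
Sharp Penalty Thresholds for Augmented Deep Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The augmented deep Gaussian process of Zhu and Luo penalizes the $L^p$
distance of each hidden layer from the identity. Each redundant layer
contracts to the identity once its weight $\eta_n$ dominates
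$n\epsilon_n^2$, where $\epsilon_n$ is the estimation rate. We ask whether
the composition of these layers does too. For Mat\'ern layers we give an
explicit recursion for the contraction radius of the partial compositions, at
every depth, dimension and $p$, and we prove a matching posterior lower bound
under a smoothness condition. With $m$ hidden layers and a common weight, the
partial compositions contract to the identity uniformly over H\"older balls if
and only if $\eta_n\gg(n\epsilon_n^2)^{\gamma_m}$. The exponent $\gamma_m$ is
explicit, and exceeds one when $m\ge2$ and $p<\infty$. Below the threshold the
posterior can build a macroscopic warp from layers that each tend to the
identity, even when the output layer alone is minimax optimal. With a linear
output layer, deleting such layers turns a consistent posterior into an
inconsistent one.
\end{abstract}

\noindent{\it Keywords: deep Gaussian processes, fractional posterior, layer
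pruning, lower bounds, vanishing geodesic distance}

\section{Introduction}

A deep Gaussian process (DGP) is a prior under which the regression function
is a composition $F=f_J\circ\cdots\circ f_1$ of independent Gaussian layers
\citep{DL13}. To regularize the hidden layers, \citet{ZL26} multiply this
prior by $\exp\{-\sum_{j<J}\eta_j\|f_j-\id\|_p\}$. They find a window of
weights that preserves the contraction rate $\epsilon_n$ of $F$ and places
each redundant layer within $O(n\epsilon_n^2/\eta_j)$ of the identity.

One would like to conclude that these layers do nothing and can be removed.
That is a claim about the partial compositions $G_j=f_j\circ\cdots\circ f_1$,
and it does not follow from the layerwise bounds. In the identity
\[
 G_2-\id=(f_1-\id)+(f_2-\id)\circ f_1,
\]
the data meet $f_2-\id$ under the law of $f_1(X)$, while the penalty measures
it under a fixed reference measure. A small displacement $f_1-\id$ can gather
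nearly all inputs into a set of tiny volume, on which $f_2$ is almost
unpenalized. The Gaussian prior resists this, because such layers have large
derivatives. We determine how the two effects balance, and show that the
posterior does use such configurations.

\begin{itemize}[leftmargin=*]
\item \textbf{The radius of the composition.} Theorem~\ref{thm:upper} converts
the layerwise radii into a contraction radius for the $G_j$.
Theorem~\ref{thm:lower} shows that it is attained, up to constants, unless the
penalties are so strong that composing loses nothing.
\item \textbf{A sharp threshold inside the window.} For a common weight,
Corollary~\ref{cor:threshold} gives the necessary and sufficient condition
$\eta_n\gg(n\epsilon_n^2)^{\gamma_m}$. Correspondingly, a fixed warp costs
order $\eta^{1/\gamma_m}$ in log prior mass, rather than order $\eta$
(Corollary~\ref{cor:price}).
\item \textbf{Failure at fixed truths.} With enough smooth layers, there is a
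single H\"older function for which every hidden layer contracts polynomially
and the partial compositions do not contract (Corollary~\ref{cor:fixed}). With
a linear output layer, pruning fails for every continuous non-affine truth
bounded by one (Corollary~\ref{cor:linear}).
\end{itemize}

\paragraph{Related Literature.}
Three lines of work are relevant. The first is contraction theory for DGPs.
\citet{FS23} and \citet{CR25} treat the composed function. \citet{ZL26} add
upper bounds for single layers and examine partial compositions numerically.
Our results are consistent with their theorems, and the case of one hidden
layer shows that their radius is sharp for a range of weights. Known lower
bounds such as those of \citet{C08} and \citet{GRS22} concern Gaussian priors.
Like Castillo, we exclude a set by bounding its prior mass. Here that bound
must allow for arbitrary nonlinear processing by the layers, and we obtain it
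from a counting argument and the decoupling inequality of \citet{CDP15}.

The second line is the geometry of diffeomorphism groups. \citet{MM05} proved
that the right-invariant $L^2$ geodesic distance vanishes, and \citet{JM19}
extended this to a range of Sobolev metrics. The idea of squeezing mass into a
small set before moving it comes from that work. It concerns continuous paths,
with no constraint on high derivatives. We have a fixed number of steps and a
Gaussian cost for each, and we need the exact trade-off.

The third line concerns residual networks. \citet{BEL18} write smooth
orientation-preserving bi-Lipschitz maps as compositions of $m$ maps within
$O(\log m/m)$ of the identity in Lipschitz seminorm. There the deviations
accumulate as $m\to\infty$. Here $m$ is fixed and their sum tends to zero.
\citet{K20} penalize displacement along the trajectories of the data, which
controls the composition by the triangle inequality.

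\paragraph{Organization.}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:theory} states the
two main theorems, and Section~\ref{sec:app} draws their consequences. All
proofs are in the supplementary material.

\section{Model Definition and Preliminaries}\label{sec:setup}

\subsection{Augmented Deep Gaussian Processes}
Let $\mu_X$ and $\tilde\mu$ be the uniform laws on $\X=[-1,1]^d$ and
$\tilde\X=[-2,2]^d$. We observe $Y_i=f^*(X_i)+\varepsilon_i$ for $i\le n$,
with independent $X_i\sim\mu_X$ and $\varepsilon_i\sim N(0,\sigma^2)$.

The parameter $\theta=(f_1,\dots,f_J)$ consists of a fixed number $m=J-1$ of
hidden layers $\R^d\to\R^d$ and an output layer $\R^d\to\R$. Under the prior
$\Pi$, all coordinates are independent, continuous, centered Gaussian
processes. The hidden coordinates are Mat\'ern of regularity $\alpha>1$: their
spectral density is $(1+\|\nu\|_2^2)^{-s}$ with $s=\alpha+d/2$. Fix
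$p\in[1,\infty]$ and $\rho\in(0,1)$. Following \citet{ZL26}, the augmented
prior is
\[
 \tilde\Pi(d\theta)\propto
 \exp\Big\{-\sum_{j=1}^m\eta_j\|f_j-\id\|_p\Big\}\Pi(d\theta),
\]
and the posterior is proportional to $\tilde\Pi$ times the $\rho$th power of
the likelihood. The weights and $f^*$ may depend on $n$. An event holds
\emph{with high posterior probability} if its posterior mass tends to one in
probability.

\subsection{Function Spaces and Losses}
We write $|\cdot|$ for the maximum norm on $\R^d$, $\|\cdot\|_p$ for the norm
of $L^p(\tilde\mu)$, and $H^s$ for the $L^2$ Sobolev space on $\R^d$. The ball
$C^\beta_R$ consists of the functions supported in $\tilde\X$ with
H\"older-$\beta$ norm at most $R$. Regression functions are compared in
\[
 \mathrm d(f,f')^2=\int\min\{1,(f-f')^2\}\,d\mu_X .
\]
The relation $a_n\ll b_n$ means $a_n/b_n\to0$. Constants, including those
implicit in $\lesssim$ and $\asymp$, do not depend on $n$.

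\begin{definition}[Displacement]
For $t\in(0,1)$, let $\Delta_t(\theta)$ be the smallest $z$ such that
\[
 \min\Big\{1,\ \max_{j\le m}|G_j(x)-x|\Big\}\le z
\]
on a set of $\mu_X$-measure at least $t$.
\end{definition}

All the $G_j$ tend to $\id$ in measure exactly when $\Delta_t\to0$ for every
$t$. Also $\sum_j\|G_j-\id\|_{L^2(\mu_X)}\ge\sqrt{1-t}\,\Delta_t$, so our
lower bounds apply to the $L^2$ error of the partial compositions as well.

\section{Contraction of Partial Compositions}\label{sec:theory}

The assumptions involve a sequence $N\to\infty$, which plays the role of
$n\epsilon_n^2$.

\begin{assumption}[Penalty window]\label{as:window}
$N\le\eta_m\le\dots\le\eta_1\le N^{1+\alpha/d}$.
\end{assumption}

\begin{assumption}[Prior mass]\label{as:mass}
For some $C_0$ and all large $n$,
\[
 \tilde\Pi\Big(n\|F-f^*\|_{L^2(\mu_X)}^2\le C_0N,\ \
 \sup_\X|F-f^*|\le C_0\Big)\ge e^{-C_0N}.
\]
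\end{assumption}

Our main example is the \emph{H\"older setting}: $f_J$ is Mat\'ern of
regularity $\beta\in(0,\alpha]$, $f^*\in C^\beta_R$,
$\epsilon_n=n^{-\beta/(2\beta+d)}$ and $N=n\epsilon_n^2$. The output layer
alone is then minimax optimal, so every hidden layer is redundant in the sense
of \citet{ZL26}. Assumption~\ref{as:window} is their window, and it implies
Assumption~\ref{as:mass} (Appendix~\ref{app:prelim}).

Put $r_j=N/\eta_j$ and $\kappa=d/(\alpha p+d)$. Define
\begin{equation}\label{eq:rec}
 \delta_1=r_1,\qquad
 \delta_j=r_j\max\Big\{1,\ \frac{\sqrt N\,\delta_{j-1}^{\,s}}{r_j}\Big\}^{\kappa},
 \quad 2\le j\le m .
\end{equation}
The right side is nondecreasing in $r_j$ and in $\delta_{j-1}$, so
$\delta_1\le\dots\le\delta_m$ by induction.

\begin{theorem}[Composed radius]\label{thm:upper}
Under Assumptions~\ref{as:window} and~\ref{as:mass}, for each $t\in(0,1)$
there is $C$ such that, with high posterior probability,
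\[
 \|f_j-\id\|_p\le Cr_j\quad(j\le m)\qquad\text{and}\qquad
 \Delta_t(\theta)\le C\min\{\delta_m,1\}.
\]
\end{theorem}

The first bound is that of \citet[Theorem 5.2]{ZL26}. To read the second,
introduce the length
\[
 \ell=N^{-1/(2s-2)},\qquad\text{so that}\qquad
 \sqrt N\,\delta^s=\ell\,(\delta/\ell)^s .
\]
If $r_m\lesssim\ell$, then $\delta_m\asymp r_m$ and composing loses nothing.
If $r_m\gg\ell$, then $\delta_m$ can exceed $r_m$ by a power of $N$. In that
regime the bound is exact under the following condition.

\begin{assumption}[Smoothness]\label{as:smooth}
Either $(\alpha-1)(2\alpha-1)>d$, or $p\le2$ and
$(\alpha-1)(2\alpha+d-2)\ge d$.
\end{assumption}

For $p=2$ this covers $\alpha\ge2$ in every dimension, and $\alpha\ge3/2$ when
$d=1$.

\begin{theorem}[The radius is attained]\label{thm:lower}
In the H\"older setting, let Assumptions~\ref{as:window} and~\ref{as:smooth}
hold and let $r_m\gg\ell$. For each $t\in(0,1)$ there are $c,R>0$ and truths
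$f_n^*\in C^\beta_R$ for which, with high posterior probability,
\[
 \Delta_t(\theta)\ge c\min\{\delta_m,1\}.
\]
\end{theorem}

The truths repeat a fine pattern at spacing of order $\min\{\delta_m,1\}$. A
network that keeps its inputs nearly in place must pay, in prior mass, for a
fixed fraction of the copies. A network that moves the copies on top of one
another pays once. We show that the move is affordable, so the posterior makes
it.

\section{Applications of the General Theory}\label{sec:app}

In the four corollaries below, Assumption~\ref{as:smooth} holds and all
weights equal $\eta$. Set
\[
 q_m=1+\kappa(s-1)\sum_{j=0}^{m-2}(\kappa s)^j,\qquad
 \gamma_m=1+\frac{1-1/q_m}{2\alpha+d-2}.
\]
Thus $\gamma_m=1$ if $m=1$ or $p=\infty$. For $p<\infty$, the sequence
$\gamma_m$ increases strictly to
\[
 \gamma_\infty=1+\min\Big\{\frac1{2\alpha+d-2},\ \frac d{2\alpha p}\Big\}
 <1+\frac\alpha d .
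\]

\paragraph{The Penalty Threshold.}
Each layer contracts as soon as $\eta\gg N$. The composition needs more.

\begin{corollary}[Sharp threshold]\label{cor:threshold}
In the H\"older setting, let Assumption~\ref{as:window} hold and fix
$t\in(0,1)$. Then $\Delta_t\to0$ in posterior probability, for every $R$ and
every sequence of truths in $C^\beta_R$, if and only if
$\eta\gg(n\epsilon_n^2)^{\gamma_m}$.
\end{corollary}

For $p=2$, the norm used in the experiments of \citet{ZL26}, the exponent is
\[
 \gamma_m=1+\frac{S_m-1}{2+(2\alpha+d-2)S_m},\qquad
 S_m=\sum_{j=0}^{m-1}\Big(\frac d2\Big)^j .
\]
Dimension two is critical: $\gamma_\infty-\gamma_m$ is of order $1/m$ there,
and is exponentially small in every other dimension.

The same exponent describes the prior.

\begin{corollary}[Cost of a warp]\label{cor:price}
Let $h:\X\to\X$ be continuous and $h\ne\id$. For every small enough
$\varepsilon>0$, as $\eta\to\infty$,
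\[
 -\ln\tilde\Pi\big(\mu_X(|G_m-h|>\varepsilon)\le\varepsilon\big)
 \asymp\eta^{1/\gamma_m}.
\]
\end{corollary}

\paragraph{Fixed Truths.}
The truths in Theorem~\ref{thm:lower} vary with $n$, as is usual in minimax
theory. Additional depth and smoothness remove this dependence.

\begin{corollary}[One H\"older truth]\label{cor:fixed}
In the H\"older setting, let $p<\infty$, $\beta\notin\mathbb N$,
$\alpha\ge\max\{2\beta+1,(d+3)/2\}$ and $\eta=N^\gamma$ with
$1<\gamma<\gamma_\infty$. For every large enough $m$ and every $t\in(0,1)$,
there are $c,C,R>0$ and a fixed $f^*\in C^\beta_R$ with $|f^*|\le1$ such that,
with high posterior probability,
\[
 \max_{j\le m}\|f_j-\id\|_p\le CN^{1-\gamma}\qquad\text{and}\qquad
 \Delta_t(\theta)\ge c .
\]
\end{corollary}

By Corollary~\ref{cor:threshold}, the endpoint $\gamma_\infty$ cannot be
increased. The next result shows how much work the near-identity layers can
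do.

\begin{corollary}[Linear output layer]\label{cor:linear}
Let $f_J(y)=a_0+a^Ty$ with independent standard normal coefficients. Let $f^*$
be fixed, continuous and not affine on $\X$, with $|f^*|\le1$.
\begin{enumerate}[label=(\roman*)]
\item If $n\ll\eta\ll n^{\gamma_m}$, then $\mathrm d(F,f^*)\to0$ and
$\max_{j\le m}\|f_j-\id\|_p\to0$ in posterior probability. The error
$\mathrm d(f_J,f^*)$ of the pruned model stays bounded away from zero.
\item If $n^{\gamma_m}\ll\eta\le n^{1+\alpha/d}$, then for some $c>0$,
$\mathrm d(F,f^*)\ge c$ with high posterior probability.
\end{enumerate}
\end{corollary}

\section{Conclusion}

\paragraph{Choosing the weights.}
Small layerwise distances from the identity do not justify deleting layers,
and \eqref{eq:rec} says how to repair this. One option is $p=\infty$. For
$p<\infty$, we have $\delta_j=r_j$ for all $j$ exactly when
$\eta_{j-1}^s\ge N^{s-1/2}\eta_j$ for $2\le j\le m$. This gives a quantitative
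reason to penalize early layers more heavily, as \citet{ZL26} propose. For
example, the last hidden layer can keep any weight $\eta_m\gg N$ if the
earlier weights are at least $N^{1+1/(2\alpha+d-2)}$.

\paragraph{Limitations.}
We treat only $\rho<1$. The upper bound controls quantiles of the
displacement, not its moments. We have not shown that
Assumption~\ref{as:smooth} is necessary, or that a fixed truth attains the
threshold of Corollary~\ref{cor:threshold} at each depth.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Preliminaries}\label{app:prelim}

Put $\xi=N^{-\alpha/d}$. Since $\alpha>1$, we have $\xi\ll N^{-1/d}\ll\ell$.
Assumption~\ref{as:window} says that $\xi\le r_1\le\dots\le r_m\le1$.

\subsection{Prior Estimates}
We use standard facts about a Mat\'ern process $Z$ of regularity $\alpha$
\citep[Chapter 11]{GV17}. Its reproducing kernel Hilbert space (RKHS) is
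$H^s$, and for $v\in H^s$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:sb}
 -\ln\mathbb P(\|Z-v\|_\infty\le\epsilon)\lesssim
 \epsilon^{-d/\alpha}+\|v\|_{H^s}^2 .
\end{equation}
By Borell's inequality, for each $A$ there is then $C$ with
\begin{equation}\label{eq:borell}
 \mathbb P\big(\|Z-v\|_\infty\le\xi\text{ for some }v\text{ with }
 \|v\|_{H^s}\le C\sqrt N\big)\ge1-e^{-AN}.
\end{equation}
Littlewood--Paley truncation approximates any $\bar f\in C^\beta_R$ uniformly
within $\epsilon$ by a function of squared $H^{\beta+d/2}$ norm
$O(\epsilon^{-d/\beta})$. In the H\"older setting $\epsilon_n^{-d/\beta}=N$,
so the analogue of \eqref{eq:sb} for $f_J$ gives
\begin{equation}\label{eq:out}
 \Pi(\|f_J-\bar f\|_\infty\le\epsilon_n)\ge e^{-C_RN},
 \qquad\bar f\in C^\beta_R .
\end{equation}
Finally, suppose that $g$ is smooth, has support of volume $V$, and satisfies
$|D^lg|\le aw^{-l}$ for $0\le l\le\lceil s\rceil$, where $w\le1$.
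Interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives
\begin{equation}\label{eq:bump}
 \|g\|_{H^s}^2\lesssim Va^2w^{-2s}.
\end{equation}

\begin{lemma}\label{lem:prior}
Let Assumption~\ref{as:window} hold.
\begin{enumerate}[label=(\alph*)]
\item For each $C$ there is $C'$ such that, if $\|g_j\|_p\le Cr_j$ and
$\|g_j\|_{H^s}^2\le CN$ for all $j\le m$, then
$\tilde\Pi(\|f_j-\id-g_j\|_\infty\le\xi\text{ for all }j\le m)\ge e^{-C'N}$.
\item There is $C_2$ with
$d\tilde\Pi/d\Pi\le\exp\{C_2N-\sum_j\eta_j\|f_j-\id\|_p\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity agrees on $\tilde\X$ with an element of $H^s$. By \eqref{eq:sb},
the event in (a) has $\Pi$-mass at least $e^{-O(N)}$, and the penalty on it is
$O(N)$. The normalizing constant of $\tilde\Pi$ is at most one, which gives
(a). Taking $g_j=0$ shows that it is at least $e^{-O(N)}$, which gives (b).
\end{proof}

In the H\"older setting, combine (a) for $g_j=0$ with \eqref{eq:out} for
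$\bar f=f^*$. On the resulting event,
$\sup_\X|F-f^*|\lesssim\epsilon_n+\xi^{\min(\beta,1)}\lesssim\epsilon_n$. This
verifies Assumption~\ref{as:mass}.

\subsection{Fractional Posterior Contraction}
The next lemma is the usual argument of \citet{BPY19}.

\begin{lemma}\label{lem:post}
Under Assumption~\ref{as:mass} there is $C_1=C_1(C_0,\rho,\sigma)$ such that,
whenever $\tilde\Pi(E_n)\le e^{-C_1N}$, we have $\theta\notin E_n$ and
$n\,\mathrm d(F,f^*)^2\le C_1N$ with high posterior probability.
\end{lemma}

\begin{proof}
Let $L_n(\theta)$ be the log likelihood ratio of $F$ to $f^*$. Its
$\tilde\Pi$-average over the set in Assumption~\ref{as:mass} has mean and
variance $O(N)$. By the inequalities of Jensen and Chebyshev,
$\int e^{\rho L_n}d\tilde\Pi\ge e^{-CN}$ with probability tending to one. For
every $\theta$,
\[
 \mathbb Ee^{\rho L_n(\theta)}
 =\Big(\int e^{-\rho(1-\rho)(F-f^*)^2/(2\sigma^2)}d\mu_X\Big)^n
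 \le e^{-cn\,\mathrm d(F,f^*)^2}.
\]
Integrate this over the two sets to be excluded and apply Markov's inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

By Lemma~\ref{lem:post}, it suffices to find, for each $A$, a constant
$C=C(A,t,m,d,\alpha,p)$ such that for large $N$,
\begin{equation}\label{eq:priorbound}
 \tilde\Pi\Big(\max_{j\le m}\|f_j-\id\|_p/r_j>C\ \text{ or }\
 \Delta_t>C\delta_m\Big)\le e^{-AN}.
\end{equation}
By \eqref{eq:borell} and Lemma~\ref{lem:prior}(b), outside a set of
$\tilde\Pi$-mass $e^{-AN}$ we have $\|f_j-\id\|_p\lesssim r_j$ for all $j$,
and there are $g_j$ with
\[
 \|f_j-\id-g_j\|_\infty\le\xi,\qquad\|g_j\|_{H^s}\lesssim\sqrt N,\qquad
 \|g_j\|_p\lesssim r_j .
\]
We show by induction that $|G_j(x)-x|\lesssim\delta_j$, discarding at each
step a set of $x$ of measure at most $(1-t)/m$. For $j=1$ this is Markov's
inequality.

Suppose that $|G_{j-1}(x)-x|\le R$ on the remaining set, where $R$ is a
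constant multiple of $\delta_{j-1}$. We may assume $R\le1$, since otherwise
$\Delta_t\le1\lesssim\delta_m$. Put $Q_x=x+[-R,R]^d\subset\tilde\X$.

Let $|\cdot|_{s,Q}$ be the top-order Sobolev--Slobodeckij seminorm on a cube
$Q$. A given point lies in $Q_x$ for a set of $x$ of measure at most $R^d$.
Hence, by Fubini's theorem and Markov's inequality,
\[
 \|g_j\|_{L^p(Q_x)}\lesssim R^{d/p}r_j,\qquad
 |g_j|_{s,Q_x}\lesssim R^{d/2}\sqrt N
\]
outside a set of measure $(1-t)/m$. On a cube $Q$ of side $w$, the rescaled
Sobolev inequality reads
\[
 \sup_Q|g|\lesssim w^{-d/p}\|g\|_{L^p(Q)}+w^\alpha|g|_{s,Q}.
\]
Put $\Gamma=\max\{1,\sqrt NR^s/r_j\}$ and apply this to the subcubes of $Q_x$
of side $w=R\,\Gamma^{-1/(\alpha+d/p)}$. We obtain
\[
 \sup_{Q_x}|g_j|\lesssim r_j\Gamma^\kappa+\sqrt NR^s\Gamma^{\kappa-1}
 \le2r_j\Gamma^\kappa\lesssim\delta_j .
\]
Since $G_{j-1}(x)\in Q_x$, it follows that
$|G_j(x)-x|\le R+\xi+\sup_{Q_x}|g_j|\lesssim\delta_j$. \qed

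\section{Proof of Theorem \ref{thm:lower}}

For $0<z\le1$, let $[z]$ be the power of two in $(z,2z]$, and let
$\mathcal Q(z)$ be the partition of $\X$ into cubes of side $[z]$. These
partitions are nested. Put $\bar\delta=\min\{\delta_m,1\}$ and
$B=[\bar\delta]$. The cubes of $\mathcal Q(\bar\delta)$ are \emph{blocks}. For
a fixed $M\in\{2,4,8,\dots\}$, each block is divided into $M^d$
\emph{sub-blocks} of side $B/M$. When $\delta_m\ge1$, the only block is $\X$.

\subsection{Moving the Inputs}

\begin{lemma}[Transport]\label{lem:move}
Let Assumptions~\ref{as:window} and~\ref{as:smooth} hold, and let
$\delta_m\gg\ell$. Suppose that $h$ is affine on each sub-block and maps it
into the block containing it. For large $n$ there is an event, involving only
the hidden layers and of $\tilde\Pi$-mass at least $e^{-C_3N}$, on which
$G_m(\X)\subset\tilde\X$ and, uniformly,
\[
 |G_m-h|=o(N^{-1/d})\quad\text{outside a set of $\mu_X$-measure }o(1).
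\]
The constant $C_3$ does not depend on $M$ or $h$.
\end{lemma}

\begin{proof}
\emph{Step 1: scales.} Let $k$ be the first index with
$\delta_k\ge\bar\delta$, and let $i$ be the last index $i\le k$ with
$\delta_i=r_i$. Then $\delta_j<\bar\delta$ for $j<k$. If $i=k$, then
$\delta_i=\bar\delta$, because $r_k\le1$.

For $i<j\le k$ we have $\Gamma_j:=\sqrt N\delta_{j-1}^s/r_j>1$ and
$\delta_j=r_j\Gamma_j^\kappa\le r_j\Gamma_j$. Equivalently,
$\delta_j/\ell\le(\delta_{j-1}/\ell)^s$. Since $\delta_k\gg\ell$, this forces
$r_i=\delta_i\gg\ell$. For the same $j$, put
$w_j=\delta_{j-1}\Gamma_j^{-1/(\alpha+d/p)}\le\delta_{j-1}$. Substitution
gives
\begin{equation}\label{eq:balance}
 \delta_j\,(w_j/\delta_{j-1})^{d/p}=r_j,\qquad
 \delta_j^2\,\delta_{j-1}^{-d}\,w_j^{-2\alpha}=N .
\end{equation}
As $\delta_{j-1}\le\min\{\delta_j,1\}$, the second identity implies
$w_j^{2\alpha}\ge\delta_{j-1}/N\ge w_j/N$. Thus $w_j\ge N^{-1/(2\alpha-1)}$.
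If $p\le2$, then also
\[
 w_j^{\alpha+d/p}=r_jN^{-1/2}\delta_{j-1}^{d/p-d/2}\gg\ell^{\alpha+d/p}.
\]
Let $w=\min_jw_j$, with $w=1$ if $i=k$. Under either alternative in
Assumption~\ref{as:smooth},
\begin{equation}\label{eq:precision}
 \xi/w=o(N^{-1/d}).
\end{equation}

\emph{Step 2: the layers.} For $i\le j<k$, let $c_j(x)$ be the center of the
cube of $\mathcal Q(\delta_j)$ containing $x$, and put $v_j=w_{j+1}/2$. Let
$c_k(x)$ be the center of the block containing $x$, and put $v_k=B$. Write
$h=c_k+Bu$, so that $u$ takes values in $[-\frac12,\frac12]^d$. We arrange
that after layer $j$ the input $x$ sits near $c_j(x)+v_ju(x)$. All the $g_j$
vanish outside $\X$, and $g_j=0$ unless $i\le j\le k$.

Divide $\X$ into \emph{cells} of side $\zeta=[\delta_i]/M$. On each cell,
$c_i$ is constant and $u$ is affine. Let $\chi_b$ be a smooth cutoff at scale
$b\zeta$ that vanishes near the cell boundaries and equals one at distance at
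least $b\zeta$ from them. Set
\[
 g_i=\chi_b\,(c_i+v_iu-\id).
\]
Then $|g_i|\le2r_i$, and \eqref{eq:bump} gives
\[
 \|g_i\|_{H^s}^2\lesssim(M/b)^{2s}r_i^{2-2s}
 =(M/b)^{2s}(\ell/r_i)^{2s-2}N .
\]
Let $b\to0$ so slowly that this is $o(N)$.

Fix a smooth $\chi$ with values in $[0,1]$, supported in
$[-\frac34,\frac34]^d$ and equal to one on $[-\frac58,\frac58]^d$. For
$i<j\le k$ and $y\in\X$, set
\[
 g_j(y)=\chi(u')\,\{c_j(y)+v_ju'-y\},\qquad
 u'=\frac{y-c_{j-1}(y)}{v_{j-1}} .
\]
The support of $g_j$ lies in the interiors of the cubes of
$\mathcal Q(\delta_{j-1})$ and has volume $O((w_j/\delta_{j-1})^d)$. Moreover,
$|D^lg_j|\lesssim\delta_jw_j^{-l}$. By \eqref{eq:bump} and
\eqref{eq:balance}, $\|g_j\|_p\lesssim r_j$ and $\|g_j\|_{H^s}^2\lesssim N$,
with constants independent of $M$ and $h$. We take the event of
Lemma~\ref{lem:prior}(a) for these $g_j$.

\emph{Step 3: errors.} By convexity, $\id+g_j$ maps $\X$ into $\X$ for
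$j\ne k$, and into $[-\frac32,\frac32]^d$ for $j=k$. It fixes the complement
of $\X$. Each layer adds an error of at most $\xi$, so
$G_j(\X)\subset\tilde\X$ for all $j$.

Let $x$ be farther than $b\zeta+m\xi$ from the cell boundaries. This excludes
measure $o(1)$. Then $x'=G_{i-1}(x)$, with $G_0=\id$, lies in the cell of $x$
and has $\chi_b(x')=1$. Write $G_j(x)=c_j(x)+v_ju_j$ for $i\le j\le k$. We
have $|u_i-u(x')|\le\xi/v_i$, and $|u_j-u_{j-1}|\le\xi/v_j$ provided
$|u_{j-1}|\le\frac58$. By \eqref{eq:precision} and induction, this proviso
always holds. Since $|h(x')-h(x)|\lesssim M\xi$, we conclude that
\begin{equation}\label{eq:error}
 |G_m(x)-h(x)|\lesssim M\xi/w=o(N^{-1/d}).\qedhere
\end{equation}
\end{proof}

\subsection{The Cost of Not Moving Them}

From now on, $h$ is the \emph{folding map}, which dilates each sub-block onto
its block by the factor $M$. Fix a smooth $\psi$ with compact support in
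$(0,1)^d$, with $0\le\psi\le1$ and $\int\psi^2\ge1-t/8$. For a power of two
$\lambda\le B$, tile $\X$ by the $K=(2/\lambda)^d$ cubes
$y_\iota+[0,\lambda]^d$. For $\omega\in\{-1,1\}^K$ put
\[
 W_\omega(y)=\sum_\iota\omega_\iota\,\psi\Big(\frac{y-y_\iota}\lambda\Big),
 \qquad V_\omega=W_\omega\circ h .
\]
Thus $V_\omega$ is a sum of disjoint bumps of width $\lambda/M$, in which each
sign is repeated $M^d$ times. Let $\tau=tB/(32dM)$.

\begin{lemma}[Repeated patterns]\label{lem:repeat}
In the H\"older setting, let $B\ge\ell$ and $\lambda\asymp N^{-1/d}$. For a
measurable $f_0$ and $a>0$, define
\[
 E(\omega)=\Big\{\theta:\ \Delta_t(\theta)\le\tau,\quad
 \int\min\Big\{1,\frac{|F-f_0-aV_\omega|}a\Big\}d\mu_X\le\frac t8\Big\}.
\]
There is $c_*=c_*(t,d,\alpha,\beta)>0$ such that, for large $n$ and uniformly
in $f_0$ and $a$,
\[
 \Pi(E(\omega))\le\exp(-c_*M^dK)
\]
for all but a fraction $e^{-t^2K/100}$ of the sign vectors $\omega$.
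\end{lemma}

\begin{proof}
\emph{Step 1: localization.} Number the positions of the sub-blocks within a
block by $i\le M^d$. Let $U_i$ be the union of all sub-blocks in position $i$,
each with a margin of width $\tau$ removed. Let $\hat F$ be $(F-f_0)/a$ clipped
to $[-1,1]$, and set
\[
 O_i=\{x\in U_i:G_j(x)\in U_i\text{ for all }j\le m\},\qquad
 T_i=\int_{O_i}\hat FV_\omega\,d\mu_X .
\]
The event $A_i(\omega)=\{\theta:T_i\ge t/(4M^d)\}$ depends only on the
restrictions of $f_1,\dots,f_J$ to $U_i$.

Let $\theta\in E(\omega)$. The points within $2\tau$ of a sub-block boundary
have measure at most $t/8$, so $\mu_X(\bigcup_iO_i)\ge7t/8$. Also
$\int(1-V_\omega^2)\,d\mu_X\le t/8$ and $\int|\hat F-V_\omega|\,d\mu_X\le t/4$.
Therefore $\sum_iT_i\ge t/2$. Since each $T_i\le M^{-d}$,
\begin{equation}\label{eq:many}
 \text{at least $tM^d/4$ of the events $A_i(\omega)$ occur on $E(\omega)$.}
\end{equation}
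For fixed $\theta$, $T_i$ is a linear form in $\omega$ whose coefficients are
bounded by $1/(KM^d)$. By Hoeffding's inequality, for uniform $\omega$,
\begin{equation}\label{eq:hoeff}
 \mathbb P_\omega(\theta\in A_i(\omega))\le e^{-t^2K/32}.
\end{equation}

\emph{Step 2: high frequencies decouple.} Each coordinate $Z$ of $\theta$ has
spectral density $\varphi(\nu)=(1+\|\nu\|_2^2)^{-s'}$, where $s'=s$ or
$s'=\beta+d/2$. Write $Z=Z'+Z''$, with independent summands of spectral
densities $\min\{\varphi,\tau^{2s'}\}$ and $(\varphi-\tau^{2s'})_+$. The RKHS
norm of $Z'$ satisfies, uniformly in $\tau\le1$,
\[
 \|v\|_\tau^2\asymp
 \tau^{-2s'}\int|\hat v(\nu)|^2(1+\tau^2\|\nu\|_2^2)^{s'}d\nu .
\]
Choose cutoffs $\chi_i$ with disjoint supports, equal to one on $U_i$, and
with $|D^l\chi_i|\le C_{l,d}\tau^{-l}$. Then
\[
 \sum_i\|\chi_iv\|_\tau^2\le C_*\|v\|_\tau^2,\qquad
 C_*=C_*(d,\alpha,\beta)\ge1 .
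\]
Indeed, after rescaling by $\tau$, this says that $v\mapsto(\chi_iv)_i$ is
bounded from $H^{s'}$ to the Hilbert direct sum of copies of $H^{s'}$. For
integer orders this follows from the Leibniz rule and disjointness, and for
other orders by interpolation. The bound does not depend on $M$.

Let $\pi_i$ be a finite linear combination of evaluations at points of $U_i$.
Then $\pi_i(v)=\pi_i(\chi_iv)$, so the Cauchy--Schwarz inequality gives
\[
 \operatorname{Var}\sum_i\pi_i(Z')
 =\sup_{\|v\|_\tau\le1}\Big(\sum_i\pi_i(\chi_iv)\Big)^2
 \le C_*\sum_i\operatorname{Var}\pi_i(Z').
\]
By independence, the same holds for the tuple $\theta'$ of all the $Z'$.

We now use Theorem 1(i) of \citet{CDP15}: if a centered Gaussian vector
$(Z_i)_i$, split into blocks, has covariance at most $C_*$ times its block
diagonal part, then
$\mathbb E\prod_i\phi_i(Z_i)\le\prod_i(\mathbb E\phi_i(Z_i)^{C_*})^{1/C_*}$
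for all measurable $\phi_i\ge0$. Approximate each event in probability by one
that depends on finitely many evaluations in $U_i$. For every deterministic
continuous $z$ and every set $I$ of positions, we get
\begin{equation}\label{eq:decouple}
 \mathbb P\Big(\theta'+z\in\bigcap_{i\in I}A_i(\omega)\Big)
 \le\prod_{i\in I}\mathbb P(\theta'+z\in A_i(\omega))^{1/C_*}.
\end{equation}

\emph{Step 3: low frequencies have small entropy.} Multiply each $Z''$ by a
fixed cutoff that equals one on $\X$ and is supported in $\tilde\X$. Call the
resulting tuple $\theta''$. This does not affect the events $A_i(\omega)$.

The spectrum of $Z''$ lies in $\|\nu\|_2\le1/\tau$. For an integer $L>s$, we
therefore have $\mathbb E\|\theta''\|_{H^L}^2\lesssim\tau^{-2L}$. By Gaussian
concentration, $\|\theta''\|_{H^L}\le N\tau^{-L}$ except with probability
$O(e^{-cN^2})$.

The functions in the unit ball of $H^L$ that are supported in $\tilde\X$ have
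$\epsilon$-entropy $O(\epsilon^{-d/(L-s')})$ in $H^{s'}$
\citep[Section 3.3]{ET96}. Also $\|v\|_\tau\lesssim\tau^{-s'}\|v\|_{H^{s'}}$.
So the possible values of each coordinate have a $1$-net for $\|\cdot\|_\tau$
of log cardinality
\[
 O\big((N\tau^{-L-s'})^{d/(L-s')}\big).
\]
Since $\tau\gtrsim\ell$ and $d<2s-2$, this is $o(N)$ for a large fixed $L$.
Let $\mathcal N$ be the product of these nets.

\emph{Step 4: conclusion.} Recall that $K\asymp N$. By \eqref{eq:hoeff},
Fubini's theorem, Markov's inequality and a union bound, all but a fraction
$e^{-t^2K/100}$ of the $\omega$ satisfy
\[
 \mathbb P(\theta'+z\in A_i(\omega))\le e^{-t^2K/64}
 \qquad\text{for all $i$ and all }z\in\mathcal N .
\]
Fix such an $\omega$. If each coordinate of $\tilde z-z$ has
$\|\cdot\|_\tau$-norm at most one, the Cameron--Martin formula and the
Cauchy--Schwarz inequality give
\[
 \mathbb P(\theta'+\tilde z\in A)\le
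 e^{(md+1)/2}\,\mathbb P(\theta'+z\in A)^{1/2}
\]
for every event $A$. Condition on $\theta''$, and use \eqref{eq:many} and
\eqref{eq:decouple} with a union bound over $I$. This yields
\[
 \Pi(E(\omega))\lesssim
 e^{-cN^2}+2^{M^d}\exp\Big(-\frac{t^3M^dK}{512\,C_*}\Big).
\]
The lemma follows with $c_*=t^3/(1024\,C_*)$.
\end{proof}

\subsection{Completion of the Proof}\label{app:complete}

The constants $A$ and $M$ will be chosen in that order. Let $\lambda$ be the
power of two with $A\epsilon_n\le\lambda^\beta<2^\beta A\epsilon_n$, and put
$a=\lambda^\beta$. Then $\lambda\asymp N^{-1/d}\ll B$ and
$K\ge A^{-d/\beta}N$. Set
\[
 \bar f=aW_\omega,\qquad f_n^*=\bar f\circ h=aV_\omega,
\]
both extended by zero outside $\X$. The H\"older-$\beta$ norm of $\bar f$ is
bounded independently of $A$, $M$ and $\omega$. That of $f_n^*$ is
$O(M^\beta)$.

Intersect the event of Lemma~\ref{lem:move} with
$\{\|f_J-\bar f\|_\infty\le\epsilon_n\}$. On the intersection,
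\[
 |F-f_n^*|\le\epsilon_n+|\bar f\circ G_m-\bar f\circ h|.
\]
Since $\bar f$ has Lipschitz constant $O(a/\lambda)$, the last term is
$o(\epsilon_n)$ outside a set of measure $o(1)$. It is at most
$2a=O(\epsilon_n)$ everywhere. Hence
$\|F-f_n^*\|_{L^2(\mu_X)}\le2\epsilon_n$ and $\sup_\X|F-f_n^*|\le1$ for large
$n$. By \eqref{eq:out}, Assumption~\ref{as:mass} holds with a constant $C_0$
\emph{that does not depend on $A$, $M$ or $\omega$}. The same is then true of
$C_1$ in Lemma~\ref{lem:post}.

Take $A=8\sqrt{C_1}/t$. With high posterior probability,
\[
 \int\min\{1,|F-f_n^*|/a\}\,d\mu_X\le\mathrm d(F,f_n^*)/a\le t/8 .
\]
Next take $M$ with $c_*M^dA^{-d/\beta}\ge C_1+C_2$, and choose $\omega$ by
Lemma~\ref{lem:repeat} with $f_0=0$. Lemma~\ref{lem:prior}(b) gives
$\tilde\Pi(E(\omega))\le e^{-C_1N}$, so $\theta\notin E(\omega)$ with high
posterior probability. The second condition in the definition of $E(\omega)$
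holds, so the first fails. That is, $\Delta_t>\tau\ge t\bar\delta/(32dM)$.
\qed

\section{Proofs for Section \ref{sec:app}}

Write $r=N/\eta$. If $r\le\ell$, then \eqref{eq:rec} gives $\delta_m=r$. If
$r\ge\ell$, it gives $\delta_j/\ell=(r/\ell)^{q_j}$, because $q_1=1$ and
$q_j=1-\kappa+\kappa s\,q_{j-1}$. In that case
\begin{equation}\label{eq:common}
 \delta_m=(N^{\gamma_m}/\eta)^{q_m}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
By the above, $\delta_m\to0$ if and only if $\eta\gg N^{\gamma_m}$. If this
holds, apply Theorem~\ref{thm:upper}. If it fails, apply
Theorem~\ref{thm:lower} along a subsequence with $\eta\lesssim N^{\gamma_m}$.
On such a subsequence, $r\gg\ell$ and $\delta_m\gtrsim1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
With $N=\eta^{1/\gamma_m}$ we have $\delta_m=1$. Approximate $h$ within
$\varepsilon/2$ by a map that is constant on sub-blocks. Lemma~\ref{lem:move}
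shows that the probability is at least $e^{-C_3N}$.

Conversely, for some $\varepsilon_0>0$ we have $|h-\id|\ge2\varepsilon_0$ on a
set of measure $3\varepsilon_0$. If $\varepsilon\le\varepsilon_0$, the event
implies $\Delta_{1-\varepsilon_0}\ge\varepsilon_0$. Take
$N=(c\eta)^{1/\gamma_m}$, so that $\delta_m=c^{q_m}$. For small $c$,
\eqref{eq:priorbound} bounds the probability by $e^{-N}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
We use extra layers to push the inputs away from the cell boundaries. This
shrinks the exceptional set in Lemma~\ref{lem:move}.

Choose $m'$ with $\gamma<\gamma_{m'}$, and let $k_0=m-m'$. Carry out the
construction of that lemma in the last $m'$ layers, indexed from one, with the
folding map $h$ and $b=1/8$. Here $B=2$, $i=1$ and $\zeta=[r]/M$. Also
$w\gg N^{-1/d}$, since $2\alpha-1>d$. Put $\Lambda=(r/\ell)^{(s-1)/(4s)}$,
which is a positive power of $N$.

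Let $\varpi$ be a smooth even probability density supported in $[-1,1]$, with
$\varpi\ge\frac12$ on $[-\frac12,\frac12]$. Define $\phi$ by
\[
 \phi(0)=0,\qquad
 \phi'(x)=\frac12+\frac\Lambda2\sum_{z\in\mathbb Z}\varpi(\Lambda(x-z)).
\]
This diffeomorphism fixes the integers, and its inverse is $2$-Lipschitz. For
$z\le1/8$, the inverse maps the $z$-neighborhood of $\mathbb Z$ into the
$(4z/\Lambda)$-neighborhood. We have $|\phi^{(l)}|\lesssim\Lambda^l$ for
$l\ge1$. By the chain rule, the $l$th derivative of any fixed iterate of
$\phi^{-1}$ is $O(\Lambda^{2(l-1)})$. Let $T$ apply
$x\mapsto\zeta\phi(x/\zeta)$ to each coordinate. It preserves the cells.

Center each of the first $k_0$ layers at $T$, cutting off $T-\id$ outside
$\tilde\X$. In the next layer, replace $g_1$ by
$\chi_b(c_1+v_1\,u\circ T^{-k_0}-\id)$. All these displacements are bounded by
$2r$. By \eqref{eq:bump}, their squared $H^s$ norms are
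$O(\Lambda^{4s}r^{2-2s})=o(N)$. So the event of Lemma~\ref{lem:prior}(a) still
has mass at least $e^{-CN}$ for large $n$, with $C$ independent of $M$. Since
$r\to0$, all the $G_j(\X)$ still lie in $\tilde\X$ on this event.

As $T^{-1}$ is $2$-Lipschitz, $G_{k_0}(x)=T^{k_0}(x')$ for some $x'$ with
$|x'-x|\le2^{k_0+1}\xi$. Outside a set of measure
$O((4/\Lambda)^{k_0}+\xi/\zeta)$, the point $x'$ lies in the cell of $x$ and
$\chi_b(T^{k_0}x')=1$. For such $x$, Step 3 of the lemma applies and gives
\eqref{eq:error}. Thus, once $k_0$ exceeds a bound independent of $M$, both
the error $|G_m-h|$ and the exceptional measure are $o(N^{-(\alpha-1)/d})$.

Now draw independent uniform signs $\omega(\lambda)$ at all dyadic scales, and
put
\[
 \bar f=\sum_{\lambda\le\lambda_0}\lambda^\beta W_{\omega(\lambda)},\qquad
 f^*=\bar f\circ h
 =\sum_{\lambda\le\lambda_0}\lambda^\beta V_{\omega(\lambda)} .
\]
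Here $\lambda_0$ is small enough that $|\bar f|\le1$. Because
$\beta\notin\mathbb N$, these series have H\"older-$\beta$ norms $O(1)$ and
$O(M^\beta)$, whatever the signs. We have $\alpha-1\ge2\beta$ and
$(\alpha-1)\min(\beta,1)\ge\beta$. The preceding paragraph therefore gives
\[
 \|\bar f\circ G_m-f^*\|_{L^2(\mu_X)}=o(N^{-\beta/d})=o(\epsilon_n).
\]
With \eqref{eq:out}, Assumption~\ref{as:mass} holds with $C_0$ independent of
$M$ and of the signs.

Choose $A$, $M$ and $\lambda=\lambda_n$ as in Appendix~\ref{app:complete}.
Apply Lemma~\ref{lem:repeat} conditionally on the signs at all other scales,
with $f_0=f^*-\lambda^\beta V_{\omega(\lambda)}$. The failure probabilities
are summable in $n$. By the Borel--Cantelli lemma, almost every choice of
signs satisfies the bound of that lemma for all large $n$. For any such
choice, the last paragraph of Appendix~\ref{app:complete} gives
$\Delta_t>t/(16dM)$ with high posterior probability. The layerwise bound is
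Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
In both cases, Assumptions~\ref{as:window} and~\ref{as:mass} hold with $N=n$.
For the latter, use Lemma~\ref{lem:prior}(a) with $g_j=0$ and bounded
coefficients.

(i) Theorem~\ref{thm:upper} gives $\|f_j-\id\|_p\lesssim n/\eta\to0$. Fix
$\varepsilon\in(0,1)$. Apply Lemma~\ref{lem:move} with
$N=\eta^{1/\gamma_m}=o(n)$, to a map that is constant on sub-blocks and within
$\varepsilon$ of $(f^*,0,\dots,0)$. Require also that $(a_0,a)$ be within
$\varepsilon$ of $(0,1,0,\dots,0)$. This gives mass $e^{-o(n)}$ to a set on
which $\|F-f^*\|_{L^2(\mu_X)}\lesssim\varepsilon$ and $F$ is uniformly bounded
on $\X$. So Assumption~\ref{as:mass} holds with $N=\varepsilon^2n$ and $C_0$
independent of $\varepsilon$. Lemma~\ref{lem:post} then gives
$\mathrm d(F,f^*)\to0$. The affine functions are closed under convergence in
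measure, so $f^*$ is at positive distance from them.

(ii) By Theorem~\ref{thm:upper} with $N=n$, $\Delta_t\to0$ in posterior
probability for every $t$. It remains to find $c>0$ such that no $\theta$
satisfies both $\Delta_{1-c}\le c$ and $\mathrm d(F,f^*)\le c$. If there were
none, some sequence would have $G_m\to\id$ and $a_0+a^TG_m\to f^*$ in measure.
Suppose its coefficients were unbounded. Dividing by their norm and passing to
a subsequence would produce a nonzero affine function that vanishes almost
everywhere on $\X$. So the coefficients are bounded, and a convergent
subsequence shows that $f^*$ is affine, a contradiction.
\end{proof}

\end{document}
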